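# The Mission Time of Spatial Classification with Energy-Constrained Robots and Talagrand's $\gamma_1$ Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of battery-limited sensors and mobile charging stations must label every cell of a known map from noisy readings. We ask how long this takes, counting travel and recharging trips. For every map and team size, we bound the minimax time in terms of Talagrand's $\gamma_1$ functional of the map and of its battery-sized districts. Our model lets robots share cells. The upper bound assumes roads that reach near every cell without long detours, and the labeling tolerance must lie in a stated range. Under these conditions, the upper and lower bounds agree up to constant factors in time and in battery capacity. With at most two sensors per station, they agree at the same battery capacity. For such teams and error probability at most $1/n$, where $n$ is the number of cells, we also determine the optimal competitive ratio on every map, up to constants. It is bounded on open rectangles, but has order $\log n/\log\log n$ on some grids with obstacles.

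## I. Introduction

In spatial classification, drones take noisy readings of the cells of a map, recharge on ground vehicles, and report which cells have a mean reading above a threshold. Lin, Nayak, Di Cairano and Vinod [1] ask for this to be done as quickly as possible. They alternate a bandit rule with an integer program, and bound the mission time by a number of epochs multiplied by the worst duration of an epoch. They give no lower bound, and they leave a closer coupling of the two planners to future work.

The difficulty in that coupling is that nobody knows beforehand which cells need many readings. The team must spread out to find these cells and then gather to finish them, and it can only regroup at finite speed. This paper shows that *the time lost to regrouping is a classical geometric invariant of the map.*

Without motion, the task is a thresholding bandit problem [2]. Tao, Zhang and Zhou [3] and Tuynman and Degenne [4] study the cost of adapting only a few times in pure exploration. In their models, one round of adaptation permits any reallocation of effort. On a map, a team can make many short moves in the time needed for one long move. Bandits with an agent moving on a graph have been studied for regret minimization [5].

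The closest results concern scheduling with unknown processing times. Goko et al. [6] treat machines that travel in a metric space, and Kawase et al. [7] treat general setup times. They find an optimal competitive ratio of $\Theta(\log m/\log\log m)$ for $m$ machines, in [7] when batches can be shared and preempted. These ratios are worst cases over all geometries, with no noise or batteries. They do not give the answer on a prescribed map.

The invariant we need comes from generic chaining [8], [9]. Chaining functionals also describe cover times of random walks [10] and appear in online learning [11].

The main contribution is a pair of bounds for the model of Section II, in which robots may share cells. They are simplest when there are at most two sensors per station. Under Assumption 1 on the roads and the tolerance $\epsilon$, and for hardness $128n\le H\le\epsilon^{-2}$, the minimax time at error probability $\delta$ has order

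$$
T_{\rm cov}+\frac{H\log(n/\delta)}{\rho}+\frac{\gamma_1(\text{map})}{\log\big(\log(n/\delta)+\rho\,\gamma_1(\text{map})/H\big)}.
$$

Here $T_{\rm cov}$ accounts for visiting every cell once, and $\rho$ is the sampling rate of the team. The third term is the cost of regrouping. For general teams we obtain a further term for districts of the map, and the bounds agree after a constant change of battery capacity. To our knowledge, no map-by-map characterization of this kind was known.

*Notation:* We write $x\lesssim y$ or $x=O(y)$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if both directions hold. In $\asymp_\kappa$, the constants may depend on $\kappa$. Logarithms are natural unless marked. The closed ball of radius $r$ around $x$ is $\mathcal N_r(x)$.

## II. Problem statement

*Search environment:* The map is a connected graph on a set $\mathcal C$ of $n\ge2$ cells, with shortest-path distance $d$ and diameter $D$. The free cells of a grid with obstacles are an example.

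*Search team:* There are $N_d$ sensors and $N_c$ stations, and $k=\min(N_d,N_c)$. All start at a base in a set of road cells $\mathcal R\subseteq\mathcal C$. Time steps are grouped into cycles of $T_d$ steps.

- In each step, a sensor stays in place or moves to a neighboring cell.
- In each cycle, a station makes at most $T_c\le T_d$ moves within $\mathcal R$.
- At the end of each cycle, every sensor must be on the cell of some station.

Any number of robots may share a cell. This differs from the integer program of [1], which has collision constraints, although [1] mentions separating sensors by altitude as an alternative.

*Sensing:* In each step, a sensor at cell $l$ receives $B$ independent Bernoulli readings with unknown mean $\mu_l$. Put $\rho=BN_d$. A policy chooses each move from all earlier readings, possibly at random. It stops at the end of a cycle, after $T$ steps in total.

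*Labeling error criterion:* Throughout, $\theta\in[1/4,3/4]$, $0<\epsilon\le1/16$ and $0<\delta\le1/10$. Cells with $\mu_l\ge\theta+\epsilon$ must be kept, and cells with $\mu_l<\theta-\epsilon$ must be rejected. Either label is valid for the other cells. A policy is *correct* if, for every $\mu$, it stops almost surely and all its labels are valid with probability at least $1-\delta$. Define

$$
\Delta_l=|\mu_l-\theta|+\epsilon,\qquad H(\mu)=\sum_{l\in\mathcal C}\Delta_l^{-2},\qquad L=\log(n/\delta).
$$

Only the upper bounds use the following assumption.

**Assumption 1.** (i) Every cell is within distance $T_d/12$ of a road cell. For some $\kappa\ge1$, a station can drive between any road cells $x,y$ in at most $\kappa(1+d(x,y)/T_d)$ cycles. (ii) $\log(1/\epsilon)\le L^2$.

If all cells are roads, as in the simulations of [1], then (i) holds with $\kappa=T_d/T_c$.

**Problem 1.** Determine the minimax time
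$$T^*(H)=\inf_{\text{correct policies}}\ \sup_{\mu:\,H(\mu)\le H}\mathbb E_\mu T.$$

**Problem 2.** Let $T_{\rm opt}(\mu)$ be the infimum of $\mathbb E_\mu T$ over correct policies, including those tailored to $\mu$. Determine the optimal competitive ratio
$$\mathrm{CR}=\inf_{\text{correct policies}}\ \sup_\mu\frac{\mathbb E_\mu T}{T_{\rm opt}(\mu)}.$$

## III. Methodology

The policy has two levels. The high-level planner decides when a cell has been read enough. The low-level planner keeps sensors near the cells that still need readings.

### A. Measuring the map

Let $Y$ be a finite metric space. A sequence of successively finer partitions $(\mathcal P_j)_{j\ge0}$ is *admissible* if $\mathcal P_0=\{Y\}$ and $|\mathcal P_j|\le2^{2^j}$. With $\mathcal P_j(x)$ the part containing $x$, Talagrand's $\gamma_1$ functional [9] is

$$
\gamma(Y)=\min_{(\mathcal P_j)}\ \max_{x\in Y}\ \sum_{j\ge0}2^j\operatorname{diam}\mathcal P_j(x).
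$$

For $U\subseteq\mathcal C$, let $\ell(U)$ be the least number of cells, counted with repetition, on a walk that visits all of $U$. We use four standard facts.

- **(G1)** $\gamma$ is monotone under inclusion. To see this, restrict the partitions.
- **(G2)** If $Y$ has $m$ points pairwise at least $\lambda$ apart, then $\gamma(Y)\ge\frac\lambda2\log_2m$. Two of them share a part at the last level that permits fewer than $m$ parts.
- **(G3)** If $Y=Y_1\cup\dots\cup Y_m$, then $\gamma(Y)\lesssim\operatorname{diam}(Y)\log(2m)+\max_i\gamma(Y_i)$. Make the sets disjoint, keep $Y$ whole through the first level with $2^{2^j}\ge m$, and then use their partitions one level late.
- **(G4)** $\gamma(U)\lesssim\ell(U)$. At level $j\ge1$, cut the walk into $2^{2^j}$ equal stretches.

An *$r$-districting* $\mathcal U$ is a partition of $\mathcal C$ into sets of diameter at most $r$, each containing a designated center, with distinct centers more than $r/3$ apart. One example is the Voronoi partition of a maximal set with pairwise distances above $r/2$. We break Voronoi ties by a fixed order, which makes the parts connected. Define

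$$
\Phi_r(A)=r+D+\frac{\gamma(\mathcal C)}{\log A}+\min_{\mathcal U}\sum_{U\in\mathcal U}\left[\frac{\ell(U)}{N_d}+\frac1k\Big(r+\frac{\gamma(U)}{\log A}\Big)\right],
$$

$$
F(H,r)=\inf_{A\ge L}\Big\{\frac{AH}{\rho}+\Phi_r(A)\Big\},\tag{1}
$$

where the minimum is over $r$-districtings. In $\Phi_r(\infty)$ the $\gamma$ terms vanish. The parameter $A$ is an oversampling factor: a budget of $AH$ readings divides the cost of regrouping by $\log A$.

### B. High-level planner: preview, verify, repair

A *trial* with accuracy $u$ and risk $\alpha$ averages $\lceil u^{-2}\log(2/\alpha)\rceil$ fresh readings of a cell to obtain $\hat\mu$. It is *decisive* if $|\hat\mu-\theta|+\epsilon>2u$. Its label is "keep" if $\hat\mu\ge\theta$, and "reject" otherwise.

Let $I=\lceil\log_2(4/\epsilon)\rceil$. The procedure $\mathrm{Test}(\alpha)$ runs trials with accuracies $2^{-1},\dots,2^{-I}$, each with risk $\alpha/I$, until one is decisive. The last trial is always decisive.

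**Algorithm 1.**

1. *Preview.* Run $\mathrm{Test}(1/L)$ at each cell $l$, and record its final accuracy $u_l$.
2. *Verify.* At each cell, run one trial with accuracy $u_l/4$ and risk $\delta/(2n)$. Output its label if it is decisive.
3. *Repair.* If any cells remain, label them with $\mathrm{Test}(\delta/(2n))$.

Estimating first and verifying afterwards is a known device [4], [12]. Here it ensures that the stage using most of the readings has demands known in advance. The other two stages can then afford a planner that leaves many sensors idle.

### C. Low-level coordination: dispatching along a chain of partitions

Fix $a\in(0,1/4]$ and let

$$\varphi(f)=\frac{\log(a+f)}{\log a},\qquad f\ge0.$$

This function is convex and decreasing, with $\varphi(0)=1$, $\varphi(a)\ge1/2$ and $\varphi(1)<0$. It measures how much of a round is wasted.

A *dispatch problem* has a set $X$ of at most $n$ sites with an integer metric, and $m$ crews that start at one site. A move takes as many rounds as its length. Each site $x$ holds a job. Once started, a job must be attended in every round until it ends, and other crews at the site may join it.

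Each round of a job reveals a payoff $g\ge0$ and whether the job has ended. These outcomes may depend on the whole past and on who attends. We assume only that the job ends and that its payoffs satisfy $\sum\varphi(g)\le c_x$, for a known $c_x\ge1$. Let $f_t$ be the average payoff of the $m$ crews in round $t$, counting zero for crews that attend no job.

**Lemma 1 (Dispatch).** *Let $s=24(\log_2n)^{1/4}$, and let $\ell_X$ be the length of a path through all sites. There is an online schedule that ends all jobs and always satisfies*

$$
\sum_t\varphi(sf_t)\lesssim\operatorname{diam}X+\frac{\gamma(X)}{\log(1/a)}+\frac{\ell_X+\sum_xc_x}{m}+\max_xc_x,
$$

*where the sum is over all rounds of the schedule.*

The proof is in Appendix A. Each part in a chain of partitions redistributes its crews at intervals proportional to its diameter. Its crews form two shifts, one traveling while the other works. Moves at different scales therefore take place at the same time.

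### D. Battery constraints

Suppose that cell $l$ consumes a stream of readings and *closes* after a finite number $w_l$ of them. Surplus readings are discarded. Put $W=\sum_lw_l$.

**Lemma 2 (Collection).** *Let Assumption 1(i) hold and let $r=T_d/12$. The team can close all cells and return to the base within the following times.*

*(a) If each $w_l$ is revealed only when its cell closes, a single procedure takes $O(\kappa\Phi_r(A)+A^{3/4}W/\rho)$ steps for every $A\ge L$.*

*(b) If the $w_l$ are known in advance, $O(\kappa\Phi_r(\infty)+W/\rho)$ steps suffice.*

The proof, in Appendix B, applies Lemma 1 to sensors within a district and then to stations across districts. Algorithm 1 uses part (a) in Stages 1 and 3, and part (b) in Stage 2.

## IV. Theoretical guarantees

**Theorem 1 (Achievable time).** *Under Assumption 1, Algorithm 1 is correct, and for every $\mu$,*
$$\mathbb E_\mu T\lesssim\kappa\,F\big(H(\mu),T_d/12\big).$$

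The proof is in Appendix C. The policy does not need to know $H(\mu)$.

**Theorem 2 (Necessary time).** *For every map, road set and team, and every $H$ with $128n\le H\le\epsilon^{-2}$,*
$$T^*(H)\gtrsim F(H,32T_d).$$

The proof is in Appendix D. This bound allows sensors to switch stations, and it remains valid if policies are restricted further, for instance by collision rules. Together the theorems answer Problem 1, up to a factor $O(\kappa)$ in time and a constant factor in battery capacity.

The battery factor disappears when $N_d\le2N_c$, which holds for all teams tested in [1]. Write $\gamma=\gamma(\mathcal C)$ and $T_{\rm cov}=T_d+D+n/N_d$.

**Corollary 1 (Minimax time).** *Let Assumption 1 hold, let $N_d\le2N_c$, and let $128n\le H\le\epsilon^{-2}$. Then*

$$
T^*(H)\asymp_\kappa T_{\rm cov}+\frac{HL}{\rho}+\frac{\gamma}{\log(L+\rho\gamma/H)}.
$$

**Corollary 2 (Competitive ratio).** *Let Assumption 1 hold, let $N_d\le2N_c$, and let $\delta\le1/n$. Then $T_{\rm opt}(\mu)\asymp_\kappa T_{\rm cov}+H(\mu)L/\rho$ for every $\mu$. Put $T_0=T_{\rm cov}+nL/\rho$. If $\epsilon^{-2}\ge128\rho T_0/L$, then*

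$$
\mathrm{CR}\asymp_\kappa1+\frac{\gamma/T_0}{\log(L+\gamma/T_0)}.
$$

*The upper bound on $\mathrm{CR}$ holds without this last condition.*

Both corollaries are proved in Appendix E. Under the conditions of Corollary 2 and for bounded $\kappa$, a family of problems admits constant-factor instance-optimal policies exactly when $\gamma=O(T_0\log L)$.

## V. Two example maps

Let all free cells be roads. Take $T_d=8$, $T_c=4$, $B=1$, $\epsilon=1/n$, $\delta\le1/n$ and $N_d=N_c=\lceil mL\rceil$, with $m$ large. Both maps below have $n\asymp m^2$ and $D\asymp T_0\asymp m$, and both satisfy the conditions of Corollary 2.

*1) Open square:* On an $m\times m$ grid, dyadic squares give $\gamma\asymp m$. Hence $\mathrm{CR}\asymp1$.

*2) Comb:* Attach $m$ corridors of length $m$, separated by walls, to a corridor of length $2m$. Their tips are pairwise at least $m$ apart, so (G2) and (G3) give $\gamma\asymp m\log m$. Hence

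$$\mathrm{CR}\asymp1+\frac{\log n}{\log\log(n/\delta)}.$$

At $\delta=1/n$ the ratio has order $\log n/\log\log n$. It stays bounded only if $\log(1/\delta)$ grows at least as a positive power of $n$. No map covered by Corollary 2 has a larger order, since (G3) always gives $\gamma\lesssim D\log n$.

## VI. Conclusion

Besides coverage and sampling, a team pays for not knowing where the hard cells are. We identified this cost with $\gamma_1$, at the scale of the map and at the scale of one battery charge. We have not optimized the constants, which are large, or the computation of the partitions. It remains open to match the lower bound under collision constraints or with sparse roads, and to remove the battery factor when stations are scarce.

## Appendix

### A. Proof of Lemma 1

The construction uses exponential weights for logarithmic loss [13], interleaved copies of a learner to handle delay [14], and tour splitting [15].

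If $m<16$ or $|X|=1$, all crews follow the path together. The sum is then at most $\operatorname{diam}X+\ell_X+\sum c_x$, which suffices.

Otherwise, fix an optimal admissible sequence. Let $J\ge0$ be the largest integer with $2^{2^J}\le\min(m/8,|X|)$, and put $\omega=1+\max_{P\in\mathcal P_J}\operatorname{diam}P$. By (G2), $2^J\le2\gamma(X)$, so

$$2^J\omega\le3\gamma(X).\tag{2}$$

*Routes.* Cut the path into at most $\ell_X/\omega+1$ segments of length below $\omega$. Assign each segment to the part of $\mathcal P_J$ containing its first site. Concatenate the segments assigned to each part into a list. Each junction has length at most $2\omega$, so the lists have total length at most $3\ell_X+2\omega$.

Give each site a coordinate: the length of its list up to that site, plus the sum of $c_x$ over earlier sites in the list. Cut the lists at multiples of

$$\sigma=\frac4m\Big(3\ell_X+2\omega+\sum_xc_x\Big).$$

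This gives at most $m/4+|\mathcal P_J|\le m/2$ nonempty *routes*. On each route, the length plus the sum of the $c_x$ is at most $\sigma+\max_xc_x$. Each route lies within distance $\omega$ of its part.

Give each route one *resident* crew. It performs the jobs in order and deliberately takes twice the necessary time for each move. The remaining crews, at least $m/2$ of them, are *helpers*. Let $g_t(y)$ be the payoff of the resident of route $y$ in round $t$, or zero if it attends no job.

*The tree.* The internal nodes are the parts at levels $0,4,8,\dots$ below $J$ and at level $J$. The routes are the leaves, attached to their parts. Discard nodes with no route below them.

A node at level $j$ has at most $2^{16\cdot2^j}$ children. For $j=J$, this follows from the maximality of $J$, which bounds the number of routes by $4\cdot2^{2^{J+1}}$. The depth $N$ is at most $J/4+2$, so $6\cdot2^N\le s$.

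Let $X_v$ be the set of sites on routes below $v$. For an internal node $v$, let $b_v$ be the least power of $4$ that is at least $6(\operatorname{diam}v+2\omega)$. Thus $b_v\ge6\operatorname{diam}X_v$. Let $\pi(\cdot|v)$ be uniform on the children of $v$. By (2), along every path from the root to a leaf,

$$\sum_{\text{edges }(v,u)}b_v\log\frac1{\pi(u|v)}\lesssim\gamma(X).\tag{3}$$

Contract each edge between internal nodes with equal $b_v$, and multiply the probabilities along contracted paths. This preserves (3). Now $b_u\le b_v/4$ for every internal child $u$ of $v$.

*Weights.* The schedule begins with $b_{\rm root}\lesssim\operatorname{diam}X$ preparatory rounds, in which the residents reach their first sites. Number the later rounds $t=1,2,\dots$. Node $v$ divides them into blocks of length $b_v$.

Node $v$ keeps one weight vector on its children for odd blocks and another for even blocks. Both start at $\pi(\cdot|v)$. During a block, $p_t(\cdot|v)$ is the relevant vector, normalized. Define, from the leaves upward,

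$$q_t(y)=a+g_t(y),\qquad q_t(v)=\sum_up_t(u|v)q_t(u).$$

After a block, multiply the weight of $u$ in the vector just used by $\prod_tq_t(u)^{1/b_v}$, with $t$ ranging over the block. The distribution for block $i$ is thus known when block $i-1$ begins.

By Hölder's inequality, the total weight is multiplied by at most $\prod_tq_t(v)^{1/b_v}$. Set all $q_t=1$ after the last job ends. Comparing one weight with the total, for each of the two vectors, gives

$$\sum_t\log q_t(u)\le\sum_t\log q_t(v)+2b_v\log\frac1{\pi(u|v)}.$$

Add these inequalities along the path to a leaf $y$. By (3),

$$\sum_t\log q_t(y)\le\sum_t\log q_t({\rm root})+O(\gamma(X)).\tag{4}$$

Moreover $q_t({\rm root})=a+\sum_yp_t(y)g_t(y)$, where $p_t(y)$ is the product of the conditional probabilities on the path to $y$.

*Moving the helpers.* The root holds all helpers. A node $v$ holding $h$ helpers forms two shifts of size $\lfloor h/2\rfloor$, one for its odd blocks and one for its even blocks. For each block, it gives $\lfloor\lfloor h/2\rfloor p_t(u|v)\rfloor$ members of the relevant shift to each child $u$. An internal child uses them for its own blocks inside that block.

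A helper given to $u$ for block $i$ of $v$ travels during the first half of block $i-1$. Inductively, it starts at a site of $X_v$ or between two such sites. With $e=\operatorname{diam}X_v$, it finishes its current move within $e$ rounds. There are then two cases.

- If $u$ is internal, the helper reaches $X_u$ within another $e$ rounds. Its first trip within $u$ starts no earlier than the last quarter of block $i-1$, because $b_u\le b_v/4$. So it arrives in time.
- If $u$ is a route, the helper sets off for the site that the resident occupies or is approaching. It then follows the route, waiting at every unfinished job. Consider a job round at least $2e$ rounds after it sets off, at distance $z$ further along the route. At least $2z$ rounds have also passed, because the resident moves at half speed. Hence at least $e+z$ rounds have passed, and the helper has caught up. Since $3e\le b_v/2$, it attends every job round of this route in block $i$.

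An assignment for block $i$ occupies only blocks $i-1$ and $i$. Assignments of the same parity therefore never conflict.

*Conclusion.* If a node with $h$ helpers gives $h'$ of them to a child of probability $p$, then $h'+3\ge(h+3)p/2$. Counting the resident, at least $(m/6)2^{-N}p_t(y)\ge mp_t(y)/s$ crews attend each job round of route $y$. Hence $q_t({\rm root})\le a+sf_t$.

The route $y$ that finishes last has $\sum_t\varphi(g_t(y))\le2(\sigma+\max_xc_x)$. Divide (4) by $\log a<0$ and add the preparatory rounds to obtain the lemma. ∎

### B. Proof of Lemma 2

Fix an $r$-districting $\mathcal U$. Form $k'=\min(k,|\mathcal U|)$ *convoys*, each with one station and $k_1=\lfloor N_d/k'\rfloor$ sensors. Then $k'k_1\ge N_d/2$. Sensors accompany their station while it drives, and unused sensors accompany any station.

Give each district an *anchor*, a road cell within distance $r$ of its center. Shortest paths between cells of the district stay within $5r/2\le T_d/4$ of the anchor.

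A convoy at the anchor can therefore simulate any battery-free sensor schedule on these paths. In each cycle, its sensors fly to their scheduled positions, execute $T_w=T_d-2\lfloor T_d/4\rfloor\ge T_d/2$ steps, and fly back. Another convoy at the anchor can join for any cycle by copying these flights.

Centers of adjacent districts are at most $2r+1\le2T_d$ apart. A depth-first traversal of the districts thus lets a station visit all anchors in $O(\kappa|\mathcal U|)$ cycles.

*Part (b).* Choose $\mathcal U$ to attain $\Phi_r(\infty)$. In each district, take a shortest covering walk and wait $\lceil w_l/B\rceil$ steps at each cell $l$ of the district. These schedules have total length at most $2\sum_U\ell(U)+W/B$. Cut them into stretches of $T_w$ steps. A convoy can execute $k_1$ stretches of one district per cycle.

A single convoy could thus do everything in

$$O\Big(\kappa|\mathcal U|+\frac{\sum_U\ell(U)+W/B}{k_1T_d}\Big)$$

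cycles. Divide this itinerary into $k'$ consecutive parts of nearly equal length, one per convoy. Reaching a part and returning to the base takes $O(\kappa(T_d+D))$ steps. Since $|\mathcal U|/k'\le1+|\mathcal U|/k$, this proves (b).

*Part (a), for a fixed $A$.* Choose $\mathcal U$ to attain $\Phi_r(A)$, and set $a=A^{-1/4}/4$. Cut the covering walks of the districts into stretches of at most $\lceil\sum_U\ell(U)/k'\rceil$ cells. Assign each cell to the first stretch of its own district that visits it.

This splits the districts into at most $|\mathcal U|+k'\le2|\mathcal U|$ nonempty pieces $V$. They satisfy

$$\sum_V\ell(V)\le\sum_U\ell(U),\qquad\sum_V\gamma(V)\le\sum_U\gamma(U)+k'\gamma(\mathcal C).\tag{5}$$

First apply Lemma 1 within a piece. The sites are its cells, and the crews are the $k_1$ sensors of a convoy. The job at a cell is to read it. A round pays $1$ if the cell is still open afterwards, counting the readings of any copying convoys. Otherwise it pays $0$ and the job ends. We can thus take $c_x=1$.

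Now regard the simulated schedule on $V$ as a single job whose rounds are cycles. Its payoff in a cycle is $s$ times the mean of $f_t$ over the $T_w$ simulated steps, with zeros padding the last cycle. By convexity and Lemma 1, this job admits the bound

$$c_V=O\Big(1+\frac{\gamma(V)}{T_d\log A}+\frac{\ell(V)}{T_dk_1}\Big).$$

Apply Lemma 1 a second time, with pieces as sites and convoys as crews. For distinct pieces whose districts have centers $z,z'$, use the distance $\lceil2\kappa(1+d(z,z')/T_d)\rceil$. This is a metric, and it bounds the driving time between the anchors in cycles. The pieces have diameter $O(\kappa(1+D/T_d))$ and lie on a path of length $O(\kappa|\mathcal U|)$.

To bound their $\gamma$ functional, pull back an optimal sequence for $\mathcal C$ through the centers. Switch to singletons at the first level $j\ge1$ with $2^{2^j}\ge2|\mathcal U|$. This gives

$$O\big(\kappa\log(2|\mathcal U|)+\kappa\gamma(\mathcal C)/T_d\big)=O\big(\kappa+\kappa\gamma(\mathcal C)/T_d\big),$$

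where we applied (G2) to the centers.

Suppose the outer schedule lasts $M$ cycles and has average payoffs $f'_t$. Lemma 1 and (5) give

$$\sum_{t\le M}\varphi(sf'_t)\le R,\qquad R=O(\kappa\Phi_r(A)/T_d).$$

For the term $\max_Vc_V$, we used (G1) and $\ell(V)/k_1\lesssim1+\sum_U\ell(U)/N_d$. If $k'=|\mathcal U|<k$, we also used that the average of $r+\gamma(U)/\log A$ over districts is at most $r+\gamma(\mathcal C)/\log A$.

In cycle $t$, the team supplies $Bk'k_1T_wf'_t/s$ readings to cells that remain open after the step. All these readings are consumed, so $\sum_tf'_t\le4sW/(\rho T_d)$.

If the mean of $sf'_t$ is at most $a$, Jensen's inequality gives $M/2\le R$. Otherwise $M\le4s^2W/(a\rho T_d)$. Since $s^2\lesssim L^{1/2}\le A^{1/2}$, the duration, including the trips from and to the base, is at most

$$C_0\big(\kappa\Phi_r(A)+A^{3/4}W/\rho\big)$$

for a universal integer $C_0$.

*Part (a), for all $A$.* For $\tau=T_d,2T_d,4T_d,\dots$, let $A_\tau$ be the least $A\ge L$ with $\kappa\Phi_r(A)\le\tau$. Skip $\tau$ if there is none. Run the procedure for $A_\tau$ for at most $2C_0\tau$ steps and return to the base, keeping all consumed readings. Each attempt takes $O(\tau)$ steps. Stop when all cells have closed.

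For any $A\ge L$, an attempt with $\tau\ge\kappa\Phi_r(A)+A^{3/4}W/\rho$ has $A_\tau\le A$ and therefore succeeds. Summing the geometric series proves (a). ∎

### C. Proof of Theorem 1

Call a trial *accurate* if $|\hat\mu-\mu_l|\le u$. By Hoeffding's inequality, this fails with probability at most the risk of the trial. The triangle inequality gives two facts about accurate trials.

- If the trial is decisive, its label is valid and $u<\Delta_l$.
- If $u\le\Delta_l/4$, the trial is decisive.

Stages 2 and 3 thus each err with probability at most $\delta/2$, so the policy is correct.

In both uses of $\mathrm{Test}(\alpha)$, we have $\alpha/I\le1/16$. Once $u\le\Delta_l/4$, each trial therefore ends the test with probability at least $15/16$, while $u^{-2}$ grows fourfold per trial. The final accuracy satisfies $\mathbb Eu^{-2}\lesssim\Delta_l^{-2}$, and the expected number of readings is $O(\Delta_l^{-2}\log(I/\alpha))$. By Assumption 1(ii), $I\lesssim L^2$.

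A cell reaches Stage 3 only if one of its earlier trials was inaccurate. This has probability at most $2/L$. The total demands of the three stages therefore satisfy

$$\mathbb EW_1\lesssim H(\mu)\log L,\qquad\mathbb EW_2\lesssim H(\mu)L,\qquad\mathbb EW_3\lesssim H(\mu).$$

For every $A\ge L$ we have $\log L\lesssim A^{1/4}$. Lemma 2 now gives $\mathbb E_\mu T\lesssim\kappa\Phi_{T_d/12}(A)+AH(\mu)/\rho$. Take the infimum over $A$. ∎

### D. Proof of Theorem 2

Fix a correct policy, and let $\bar T=\sup_{H(\mu)\le H}\mathbb E_\mu T$, which we may assume is finite. We use the following bound on the Bernoulli divergence:

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le37\xi^2\quad\text{if }|p-q|\le2\xi\text{ and }q\in[\tfrac18,\tfrac78].\tag{6}$$

By Pinsker's inequality, the two laws of $m$ readings are then within total variation distance $5\xi\sqrt m$.

Put $\lambda=2T_d$, and let $\mathcal Z$ be a maximal set of cells with pairwise distances above $\lambda$.

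*Claim 1:* For every $\mu$, $\mathbb E_\mu T\gtrsim T_{\rm cov}+\lambda|\mathcal Z|/k$. Also, $\bar T\gtrsim HL/\rho$.

*Proof of Claim 1:* A run that never reads cell $l$ is unaffected by changing $\mu_l$ to $0$ or to $1$. Each cell is therefore read with probability at least $1-2\delta$. Some cell is at least $D/2$ from the base, and at most $N_d$ cells are read per step. During a cycle, all sensors stay within $k$ balls of radius $T_d$, so at most $k$ points of $\mathcal Z$ are read. These observations give the first bound.

For the second, let $\mu_l=\theta\pm\xi$ with independent uniform signs and $\xi=\sqrt{n/H}\in(\epsilon,1/8)$. Then $H(\mu)\le H$. Given the final history, the signs are independent. Let $e_l\le1/2$ be the posterior probability of the less likely sign at $l$.

The conditional probability that all labels are valid is at most $\exp(-\sum_le_l)$. By Markov's inequality, $\sum_le_l\le-\log(1-2\delta)\le2.5\delta$ with probability at least $1/2$. In that case at least half of the cells have $e_l\le5\delta/n\le1/4$.

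Consider the log-likelihood ratio of the true sign against the other sign, summed over all cells. Compute its expectation first from the posterior and then by Wald's identity and (6):

$$nL\lesssim\mathbb E\sum_l(1-2e_l)\log\frac{1-e_l}{e_l}\le37\xi^2\rho\bar T.\qquad\square$$

For $Y\subseteq\mathcal C$ with $|Y|\ge2$, write $D_Y=\operatorname{diam}Y$. For a probability measure $\pi$ on $Y$, put

$$I_\pi(x)=\sum_{u=0}^{D_Y-1}\log\frac1{\pi(\mathcal N_u(x))}.$$

The next claim is a form of the classical duality for majorizing measures [8], [16]. We prove it in the form needed here.

*Claim 2:* There is a probability measure $\pi$ on $Y$ such that every $x$ in its support has $\pi(x)\ge1/(2n)$ and $\gamma(Y)\lesssim D_Y+I_\pi(x)$.

*Proof of Claim 2:* For any $\pi$, let $s_j(x)$ be the least integer $u\ge0$ with $\pi(\mathcal N_u(x))\ge2^{-2^j}$. Exchanging sums gives $\sum_j2^js_j(x)\le3I_\pi(x)$.

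Round $s_j(x)$ up to one of the values $D_Y2^{-i}$, $0\le i\le2j$. Among the points with rounded value $u$, at most $2^{2^j}$ can be pairwise more than $2u$ apart. So these points split into at most $2^{2^j}$ sets of diameter at most $4u$.

We obtain a partition $\mathcal Q_j$ with at most $(2j+1)2^{2^j}\le2^{2^{j+1}}$ parts, and $\operatorname{diam}\mathcal Q_j(x)\le8s_j(x)+4^{1-j}D_Y$. Take $\mathcal P_0=\mathcal P_1=\{Y\}$, and let $\mathcal P_{j+2}$ be the common refinement of $\mathcal Q_0,\dots,\mathcal Q_j$. This shows that $\gamma(Y)\lesssim D_Y+M$, where $M=\inf_\pi\max_xI_\pi(x)$.

Now put $\tilde I_\pi=\min(I_\pi,M)$ and $\psi_\pi(x)=\tilde I_\pi(x)-\min_y\tilde I_\pi(y)$. The map

$$\pi\mapsto\frac{\pi+\psi_\pi}{1+\sum_x\psi_\pi(x)}$$

is continuous, so it has a fixed point by Brouwer's theorem. There, $\pi(x)\sum_y\psi_\pi(y)=\psi_\pi(x)$ for all $x$.

If the sum were positive, a minimizer $y$ of $\tilde I_\pi$ would have $\pi(y)=0$. Then $\tilde I_\pi(y)=M$, which forces $\psi_\pi\equiv0$, a contradiction. Thus $\tilde I_\pi$ is constant, and its maximum is $M$. So $I_\pi\ge M$ everywhere.

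Finally, condition $\pi$ on its atoms of mass at least $1/(2n)$. They carry at least half of the mass, so $I_\pi$ falls by at most $D_Y\log2$. $\square$

Let $Y^+$ be the set of cells within distance $D_Y$ of $Y$. A *visit* is a pair (sensor, step) with the sensor in $Y^+$. The *load* of $Y$ is $B$ times the number of visits. A step is *active* for $Y$ if it has a visit.

*Claim 3:* There are universal constants $c,C>0$ such that the following holds. For $A\ge\max(L,100)$ and $0<h\le\epsilon^{-2}$, there is a distribution of $(\mu_l)_{l\in Y}$ with two properties.

(i) $\mathbb E\sum_{l\in Y}(\Delta_l^{-2}-64)_+\le h/A$.

(ii) Fix any means outside $Y$ and any correct policy that discards the readings of the first $D$ steps. With probability at least $3/4$, either the load exceeds $Ah$ or the number of active steps is at least
$$\tau(Y):=c\,\gamma(Y)/\log A-CD_Y.$$

*Proof of Claim 3:* Geometrically spaced gaps with geometric probabilities also underlie the round lower bounds of [3]. Here we place them according to the measure $\pi$ of Claim 2.

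*The distribution.* Put

$$\Lambda=A^{13},\qquad\xi_j=\min\big(\tfrac18,\ A\sqrt{\Lambda^j/h}\big),\qquad m_j=h\Lambda^{-j}A^{-6}.$$

For $x$ in the support of $\pi$, let $j(x)$ be the number of $j\ge1$ with $\pi(x)\Lambda^j\le1/2$. Then $\Lambda^{j(x)}\le n$, so $j(x)\le A/13$.

Under a product law $\mathbb P$, cell $x$ has *level* $j$ with probability $\pi(x)\Lambda^j$, for $0\le j\le j(x)$. These probabilities sum to at most one. A cell of level $0$ has mean $\theta\pm\xi_0$, with a uniform sign. A cell of level $j\ge1$ has mean $\theta+\xi_j$. All other cells of $Y$ have mean $\theta+1/8$.

The distribution in the claim is the following law $\mathbb P^*$. Draw $x^*$ from $\pi$, and condition $\mathbb P$ on $x^*$ having level $0$. For any nonnegative random variables $G_x$,

$$\mathbb E^*G_{x^*}=\sum_x\mathbb E\big[G_x\mathbf 1\{x\text{ has level }0\}\big].\tag{7}$$

Since $\xi_j^{-2}\le64+h\Lambda^{-j}/A^2$, the expectation in (i) is at most $(h/A^2)(2+A/13)\le h/A$.

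*Radii.* For $1\le j\le j(x)$, let $r_j(x)$ be the largest integer $r\ge0$ with $\pi(\mathcal N_{2r}(x))\le\Lambda^{-j}$. Write $S_j(x)=\mathcal N_{2r_j(x)}(x)$. For each $u$,

$$\log_\Lambda\frac1{\pi(\mathcal N_u(x))}\le2+\#\{1\le j\le j(x):\pi(\mathcal N_u(x))\le\Lambda^{-j}\}.$$

Each $j$ is counted for at most $2r_j(x)+2$ values of $u$. Summing over $u$ and using Claim 2 gives, for suitable $c$ and $C$,

$$\sum_{j=1}^{j(x)}(r_j(x)+1)\ge\frac{I_\pi(x)}{2\log\Lambda}-D_Y\ge\tau(Y).\tag{8}$$

*Posteriors.* Let $Z_x(m)$ be the $\mathbb P$-probability that $x$ has level $0$, given its first $m$ retained readings. This is a $[0,1]$-valued martingale with mean $\pi(x)$. By Doob's maximal inequality,

$$\mathbb E\sup_mZ_x(m)\le\pi(x)(1+\log(2n))\le A\pi(x).\tag{9}$$

Let $p_t(x)$ be the same posterior given the history before the readings of step $t$. This history includes the sensor positions at step $t$. Since the prior is a product, $p_t(x)$ is $Z_x$ evaluated at the number of readings of $x$ before step $t$. For a set $S$, write $p_t(S)=\sum_{x\in S}p_t(x)$.

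Let $t_j$ be the first step by whose end $x^*$ has more than $m_j$ readings. We now describe four events that are likely under $\mathbb P^*$. In the first three, $j$ ranges over $1,\dots,j(x^*)$.

*Event 1: $Z_{x^*}(m)\le2\Lambda^{-j}$ for all $m\le m_j$.* Let $Q_0$ and $Q_j$ be the laws of the readings at levels $0$ and $j$. By Bayes' rule, $Z_{x^*}(m)$ is at most $\Lambda^{-j}$ times the likelihood ratio $Q_0/Q_j$ of the first $m$ readings.

Let $E$ be the event that this ratio exceeds $2$ for some $m\le m_j$. Stopping at the first such $m$ gives $Q_0(E)\ge2Q_j(E)$. Hence, by (6),

$$Q_0(E)\le2\big(Q_0(E)-Q_j(E)\big)\le10\xi_j\sqrt{m_j}\le10A^{-2}.$$

By a union bound, Event 1 fails with probability at most $1/A$.

*Event 2: $\sum_{x\in S_j(x^*),\,x\ne x^*}\sup_mZ_x(m)\le A^3\Lambda^{-j}$.* Given $x^*$, the other cells have their laws under $\mathbb P$. By (9), Markov's inequality and a union bound, Event 2 fails with probability at most $1/A$.

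On Events 1 and 2,

$$p_t(S_j(x^*))\le\eta_j:=2A^3\Lambda^{-j}\quad\text{for all }t\le t_j.\tag{10}$$

*Event 3: few sensors come near $x^*$ while its neighborhood has small posterior mass.* Order the visits by time, breaking ties by sensor index, and consider the first $\lfloor Ah/B\rfloor$ of them. For such a visit, at cell $z$ and step $t$, define

$$S=\{x:\ j(x)\ge j,\ d(x,z)\le r_j(x),\ p_t(S_j(x))\le\eta_j\}.$$

If $x$ is a point of $S$ farthest from $z$, then $S\subseteq S_j(x)$. Therefore $p_t(S)\le\eta_j$.

Let $V_j$ be $B$ times the number of these visits for which $x^*\in S$. By (7) and conditioning on the history at each step, $\mathbb E^*V_j\le\eta_jAh$. Event 3 is that $V_j\le A^3\eta_jh$ for every $j$. It fails with probability at most $1/A$. Note that $A^3\eta_jh\le m_{j-1}$.

*Event 4: $t_0<\infty$.* Since $\xi_0>\epsilon$, the two signs at $x^*$ require opposite labels. Their laws on $\lfloor m_0\rfloor$ readings are within total variation distance $5A^{-2}$. A correct policy thus stops with at most $m_0$ readings of $x^*$ with probability at most $2\delta+5A^{-2}$.

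*Conclusion.* All four events hold with probability at least $1-2\delta-4/A\ge3/4$. Suppose that they hold and that the load is at most $Ah$, so that Event 3 covers every visit. Write $r_j=r_j(x^*)\le D_Y$.

A sensor that supplies retained readings at $x^*$ in a step $t\le t_j+r_j$ was within distance $r_j$ of $x^*$ in step $t-r_j\in[1,t_j]$. By (10), that earlier visit contributes to $V_j$. So $x^*$ has at most $V_j\le m_{j-1}$ readings by step $t_j+r_j$. In other words,

$$t_{j-1}>t_j+r_j.$$

The sensor reading $x^*$ in step $t_{j-1}$ makes all the steps $t_{j-1}-r_j,\dots,t_{j-1}$ active. These steps lie in $(t_j,t_{j-1}]$, so they are distinct for different $j$. Now (8) proves (ii). $\square$

*Combining sets.* Prepend $\lceil D/T_d\rceil$ idle cycles to the policy, and discard their readings. By Claim 1, this increases $\bar T$ by at most a constant factor. Set $A=C_1\rho\bar T/H$. By Claim 1, a large universal $C_1\ge64$ ensures $A\ge\max(L,100)$.

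*Claim 4:* Suppose that the sets $Y_i^+$ are disjoint, and that each step is active for at most $k_0$ of the $Y_i$. Then $\sum_i\tau(Y_i)\le64k_0\bar T$.

*Proof of Claim 4:* Discard the sets with $\tau(Y_i)\le0$, which include all singletons. Give each remaining set the weight $w_i=\tau(Y_i)/\sum_{i'}\tau(Y_{i'})$. Draw the means on these sets independently from Claim 3, with $h=w_iH$. Give all other cells the mean $\theta+1/8$.

Since $64n\le H/2$, part (i) shows that $H(\mu)>H$ has probability at most $2/A\le1/16$. Hence $T\le16\bar T$ with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$, the sets for which the alternative in (ii) fails have total weight at most $1/2$.

Take an outcome with both properties. The loads sum to at most $16\rho\bar T\le AH/4$. So the sets with load above $Aw_iH$ have total weight at most $1/4$. Sets of total weight at least $1/4$ therefore have at least $\tau(Y_i)$ active steps each. Thus $\frac14\sum_i\tau(Y_i)\le16k_0\bar T$. $\square$

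Claim 4 for the single set $\mathcal C$, together with Claim 1, gives $\gamma(\mathcal C)/\log A\lesssim\bar T$.

It remains to construct a districting. Let $(Y_z)_{z\in\mathcal Z}$ be the Voronoi partition, so $Y_z\subseteq\mathcal N_\lambda(z)$. Repeatedly choose a remaining part $Y_{z_i}$ with the largest $\gamma$. Merge it with all remaining $Y_z$ that have $d(z,z_i)\le7\lambda$, and remove the resulting district $U_i$.

The districts have diameter at most $16\lambda=32T_d$, and their centers $z_i$ are more than $7\lambda$ apart. They therefore form a $32T_d$-districting. Suppose $U_i$ consists of $n_i$ Voronoi parts. Since these parts are connected, and by (G3),

$$\ell(U_i)\lesssim|U_i|+\lambda n_i,\qquad\gamma(U_i)\lesssim\lambda n_i+\gamma(Y_{z_i}),\qquad\sum_in_i=|\mathcal Z|.$$

The sets $Y_{z_i}^+\subseteq\mathcal N_{3\lambda}(z_i)$ are more than $2T_d$ apart, so a ball of radius $T_d$ meets at most one of them. Claim 4 therefore applies with $k_0=k$:

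$$\sum_i\frac{\gamma(Y_{z_i})}{\log A}\lesssim k\bar T+\lambda|\mathcal Z|.$$

With Claim 1, every term of $AH/\rho+\Phi_{32T_d}(A)$ is now $O(\bar T)$. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Here $k\asymp N_d$. Take the Voronoi partition of a maximal set with pairwise distances above $r/2$. Its parts are connected, so $\gamma(U)\lesssim\ell(U)\le2|U|$ by (G4).

If there are at least two parts, each contains the ball of radius $r/4$ around its center, and hence at least $r/4$ cells. The sum over districts in $\Phi_r(A)$ is therefore $O(r+n/N_d)$. For every districting, this sum is at least $n/N_d$. Thus

$$\Phi_r(A)\asymp r+D+n/N_d+\gamma/\log A.$$

With $y=H/\rho$, we also have

$$\inf_{A\ge L}\Big\{Ay+\frac\gamma{\log A}\Big\}\asymp Ly+\frac{\gamma}{\log(L+\gamma/y)}.$$

For the upper bound, take $A=\max(L,\sqrt{\gamma/y})$. For the lower bound, separate the cases $A\le L+\gamma/y$ and $A>L+\gamma/y$. So both $F(H,T_d/12)$ and $F(H,32T_d)$ have the stated order, for every $H>0$. Apply Theorems 1 and 2. ∎

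*Corollary 2.* We first bound $T_{\rm opt}(\mu)$ from below. The first part of Claim 1 gives $T_{\rm opt}(\mu)\gtrsim T_{\rm cov}$.

We also use the change-of-measure inequality [17, Lemma 1]. If $\mu$ and $\mu'$ differ only at $l$, and $N_l$ is the number of readings of $l$, then every event $E$ determined by the run satisfies

$$\mathbb E_\mu N_l\cdot\mathrm{kl}(\mu_l,\mu_l')\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big).$$

Let $E$ be the event that $l$ receives its more likely label under $\mu$. Choose $\mu'_l=\theta\pm2\epsilon$ so that this label is invalid. By (6), $\mathbb E_\mu N_l\gtrsim\Delta_l^{-2}\log(1/\delta)$. Since $\log(1/\delta)\ge L/2$, summing over $l$ gives $T_{\rm opt}(\mu)\gtrsim H(\mu)L/\rho$.

For the upper bound, replace Stage 1 of Algorithm 1 by the fixed values $u_l=\Delta_l$ of the instance $\mu$. The resulting policy is still correct on every instance. Stage 2 takes $O(\kappa T_{\rm cov}+H(\mu)L/\rho)$ steps.

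Under $\mu$, Stage 3 is entered with probability at most $\delta/2\le1/n$, and $\mathbb EW_3\lesssim H(\mu)$ as before. By (G4), $\Phi_{T_d/12}(L)\lesssim T_{\rm cov}+n$. The expected duration of Stage 3 thus obeys the same bound as Stage 2. This proves the formula for $T_{\rm opt}$.

Put $H_0=128\rho T_0/L\ge128n$ and $G(H)=\gamma/\log(L+\rho\gamma/H)$. Since $H(\mu)\ge n$,

$$T_{\rm opt}(\mu)\asymp_\kappa T_0\big(1+H(\mu)/H_0\big).$$

The function $G$ increases and $G(H)/H$ decreases, so $G(H)\le G(H_0)(1+H/H_0)$. Theorem 1 then gives $\mathrm{CR}\lesssim\kappa(1+G(H_0)/T_0)$.

If $H_0\le\epsilon^{-2}$, apply Theorem 2 with $H=H_0$. Every correct policy has expected time $\gtrsim T_0+G(H_0)$ on some instance with $T_{\rm opt}\lesssim\kappa T_0$. This gives the matching lower bound on $\mathrm{CR}$.

Finally, $\log(L+\rho\gamma/H_0)=\log L+\log\big(1+\gamma/(128T_0)\big)\asymp\log(L+\gamma/T_0)$. ∎
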